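\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\K{\mathbb{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{propo}[theor]{Proposition}
\newtheorem{defnt}[theor]{Definition}
\newtheorem{exam}{Example}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The asymptotic cost of hidden jumps in the control of\\ Piecewise Deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint continuous and impulse control of a Piecewise Deterministic Markov Process whose jumps change only the mode and are never observed. The horizon is finite, the number of interventions is bounded, and a function of the Euclidean variable is measured every $\delta$ units of time in Gaussian noise. Suppose that the $r$-th time derivative of this output is the first to depend on the mode or the control, and that it separates the modes uniformly. We prove that, as $\delta\to0$, the optimal cost exceeds that of the fully observed problem by $O(h)$, where $h^{2r+1}=\delta\log(1/h)$. If the fully observed problem also satisfies a uniqueness and regularity condition, the excess is $Kh+o(h)$. The constant $K$ is the expected sum, over the jumps, of the value of a deterministic problem in which the controller waits, then probes, then intervenes. It is approached by explicit strategies that compute no filter. An example shows that probing can be necessary at leading order, so that certainty equivalence fails.
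\end{abstract}

\section{Introduction}

A Piecewise Deterministic Markov Process (PDMP), in the sense of Davis \cite{Davis93}, moves along a deterministic flow and changes regime at random dates. In maintenance and in medical follow-up the regime, or mode, cannot be seen. One only has noisy measurements of a continuous marker, whose slope or curvature changes when a component degrades or a patient relapses. Repairs and treatments must be decided from these measurements, and they act in turn on the marker. Our aim is to determine how much a controller loses by not seeing the jumps when measurements are frequent, and to build strategies that lose no more.

Partially observed control of PDMPs is treated in \cite{BL18,BdSD13} when information is received at the jump dates. Cleynen and de Saporta \cite{CdS18} took up the case where the jumps are not observed at all. For a scalar process with a single jump, they approximate the value of the change-point detection problem by quantizing the state and then the filter, at a rate subject to the curse of dimensionality. They leave open the treatment of several jumps and interventions, decisions between observation dates, and the performance of their strategy. Their later work \cite{CdS21} extends the approximation of the value to impulse control, and again leaves the performance of the strategy open. See \cite{survey} for a recent review.

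In the present paper we solve a control problem with hidden jumps to leading order as the observation step $\delta$ tends to $0$. The process is multivariate and may jump any number of times. The controller has a continuous control and a bounded number of interventions, available at any date. The noise is Gaussian, and the modes are uniformly separated by the $r$-th derivative of the output. Under a uniqueness and regularity condition on the fully observed problem, the values $V_\delta$ and $V^*$ under partial and full observation satisfy
\[
V_\delta=V^*+\big(K+o(1)\big)\Big(\frac{\delta\log(1/\delta)}{2r+1}\Big)^{1/(2r+1)},
\]
and $K$ is computed from the fully observed solution. Without that condition we still obtain an upper bound of this order. The formula for $K$ involves two levels of evidence. The first is needed to change the continuous control after a jump, and twice as much is needed to intervene. Between the two, the best control balances running cost against information. This gives an exact leading-order description of the dual effect of Feldbaum \cite{Feldbaum} for these models.

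The closest sharp asymptotics that we know of concern filtering and detection. Khasminskii and Zeitouni \cite{KZ96} found the small-noise error probability of the filter of an uncontrolled finite Markov chain. For a single change, the first-order optimal delay is known with several alternatives \cite{Nikiforov}, with non-stationary post-change observations \cite{LTV}, and with controlled sensing \cite{VFM}. In these works no decision acts on the hidden dynamics. Zhong \cite{Zhong} computes the leading cost of a different restriction in jump control, that of holding actions fixed between updates.

Several of our tools are classical. The lower bound uses the change of measure of Lai \cite{Lai98}. Constants given by the minimization of a cost under information constraints go back to Chernoff \cite{Chernoff} and to Graves and Lai \cite{GL97}. Our statistics are modulating functions \cite{Shinbrot}, and a tentative decision followed by a confirmation is an idea from feedback coding \cite{YI79}.

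Section~\ref{sec:model} presents the model. Section~\ref{sec:main} states the results and builds the strategy. The main proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:ex} works out three examples and Section~\ref{sec:ccl} concludes. Auxiliary proofs are given in the appendix.

\section{Model and problem setting}\label{sec:model}

We define the controlled process, then the partially and the fully observed problems.

\subsection{Continuous-time controlled PDMP model}

The state is a pair $(z,m)$. The mode $m$ belongs to a finite set $\mathcal M$. The position $z=(t,x,q)$ consists of the date $t\in[0,H]$, a Euclidean variable $x\in\R^d$ and a status $q\in\{0,\dots,Q\}$, which records for instance the treatments given so far. The controller chooses $a_t$ in a compact metric space $A$. The dynamics are given by\\
$\bullet$ a flow $\dot x=b(z,m,a)$;\\
$\bullet$ intensities $\lambda_{mk}(z,a)$ of jumps from mode $m$ to mode $k\ne m$. Jumps leave the position unchanged. We call $k$ a \emph{successor} of $m$ if $\lambda_{mk}$ is not identically zero in the current status;\\
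$\bullet$ a finite, possibly empty, set of interventions for each status. Intervention $\xi$ sends $(z,m)$ to $(\Gamma_\xi(z),\mu_\xi(m))$. It keeps the date and moves $q$ to a larger status that depends only on $q$ and $\xi$.

There are thus at most $Q$ interventions. The running cost is $c(z,m,a)$, and intervention $\xi$ costs $c_\xi(z,m)\ge0$. Throughout, $b,\lambda,c,\Gamma_\xi,c_\xi$ are continuous and locally Lipschitz in $(t,x)$ uniformly in $a$, and $b$ has at most linear growth.

The initial state $(z_0,m_0)$ is known. Let $\K$ be the closure of the set of positions that can be reached when controls, interventions and mode changes are all chosen freely. It is compact. The observations are
\[
Y_n=F(z_{n\delta})+\varepsilon_n,\qquad n\ge1,
\]
where the $\varepsilon_n$ are independent standard Gaussian vectors of $\R^p$, independent of the randomness that drives the jumps. Any other nonsingular covariance can be absorbed in $F$. An observation precedes any intervention made at the same date.

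\subsection{Examples}

\begin{exam}\label{ex1}\rm
\emph{Repeated detection and identification.} The flows are $\dot x=v_mx$, with $v_0=0$ and distinct $v_m$. The process starts from $x=1$ in mode $0$. The only jumps are from $0$ to $j\neq0$, at rate $\pi_j\lambda(t)$, where $\pi_j>0$, $\sum_j\pi_j=1$ and $\lambda(t)>0$ for $t>0$. The link function is $F=x/\sigma$ or $F=1/(\sigma x)$. Time spent out of mode $0$ costs $\beta>0$ per unit. An alarm names a mode $\xi\ne0$ and resets $(x,m)$ to $(1,0)$. It costs $\alpha>0$ if $m=0$, nothing if $m=\xi$, and $\gamma_{m\xi}>0$ otherwise. After $Q$ alarms there are no more jumps or costs. The case $Q=1$ is Model 1.a of \cite{CdS18} with Gaussian noise.
\end{exam}

\begin{exam}\label{ex2}\rm
\emph{A costly probe.} There is one jump, from mode $0$ to mode $1$, at a constant positive rate, and one alarm. Here $\dot x=a\1_{m=1}$, $F=x$ and $A=\{1,w\}$ with $w>1$. The costs are those of Example~\ref{ex1}, plus $\beta'>0$ per unit of time during which $a=w$.
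\end{exam}

\begin{exam}\label{ex3}\rm
\emph{Jump linear quadratic control.} There are no interventions and the intensities are constant. The set $A$ is a compact convex subset of a Euclidean space. In each mode, $b$ is an affine function of $(x,a)$ and $c$ is a convex quadratic function of $(x,a)$, strictly convex in $a$.
\end{exam}

\subsection{Control problem under partial observations}

A strategy $S$ is \emph{admissible} if its control and its interventions are non-anticipative measurable functions of the observations. Interventions may take place between observation dates. Set
\[
J(S)=\E\Big[\int_0^Hc(z_t,m_t,a_t)\,dt+\sum_{\text{interventions}}c_\xi(z,m)\Big],\qquad V_\delta=\inf_{S\text{ admissible}}J(S),
\]
where each $c_\xi$ is evaluated just before the intervention.

\subsection{Fully observed control problem}

A strategy is \emph{fully informed} if it is a non-anticipative function of the history of the jumps and of an independent randomization. Admissible strategies are of this kind, with the noise as randomization. Let $V(z,m)$ be the optimal cost-to-go over fully informed strategies, and $V^*=V(z_0,m_0)$.

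An \emph{arc} is a piece of trajectory without jump or intervention. We define the \emph{regret} of an arc in mode $m$ on $[s,t]$, and that of an intervention, by
\begin{align*}
\Reg[s,t]&=V(z_t,m)-V(z_s,m)+\int_s^t\tilde c(z_u,m,a_u)\,du,\\
\rho_\xi(z,m)&=c_\xi(z,m)+V(\Gamma_\xi(z),\mu_\xi(m))-V(z,m),
\end{align*}
where $\tilde c(z,m,a)=c(z,m,a)+\sum_k\lambda_{mk}(z,a)(V(z,k)-V(z,m))$. The total regret $\Reg$ is the sum over the arcs and interventions of the trajectory.

A \emph{plan} is an open-loop control, to be applied either until $H$, or until a date $t^*$ at which a given intervention is scheduled. Its regret is that of the resulting arc, plus that of the intervention if there is one. The following form of dynamic programming is standard, see \cite{Davis93} and the appendix. From now on, $C_0$ denotes constants that depend only on the model.

\begin{propo}\label{prop:dp}
The function $V$ is locally Lipschitz in $(t,x)$. In $\K$ one has $0\le\rho_\xi\le C_0$ and $0\le\Reg[s,t]\le C_0(t-s)$. Every fully informed strategy satisfies $J(S)=V^*+\E[\Reg]$. From every state there are plans of arbitrarily small regret.
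\end{propo}

\section{Asymptotic approximation of the value function}\label{sec:main}

We first give the assumptions and define the constant $K$. We then state the main theorems and construct the strategy.

\subsection{Notation and assumptions}

The first assumption describes how the mode shows in the output.

\medskip\noindent\textbf{(H1)} There are an integer $r\ge1$, continuous functions $F_0=F,F_1,\dots,F_{r-1}$ on $\K$, and a continuous function $B(z,m,a)$, Lipschitz in $z\in\K$ uniformly in $a$, such that along every arc in $\K$ the functions $F_l(z_t)$ are absolutely continuous and
\[
\frac{d}{dt}F_l(z_t)=F_{l+1}(z_t)\quad(l<r-1),\qquad \frac d{dt}F_{r-1}(z_t)=B(z_t,m,a_t).
\]
There is $d_0>0$ such that, for $z\in\K$ and $k\ne i$, the convex hull of $\{B(z,k,a)-B(z,i,a):a\in A\}$ is at distance at least $d_0$ from the origin.

\medskip
We do not assume that $x$ can be recovered from the output. Define $h\in(0,1)$ and $L$ by
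\[
h^{2r+1}=\delta L,\qquad L=\log(1/h),
\]
so that $h^{2r+1}\sim\delta\log(1/\delta)/(2r+1)$. All limits are taken as $\delta\to0$.

A function $f$ is \emph{strictly differentiable} at $z$ if $f(z')-f(z'')=\nabla f(z)\cdot(z'-z'')+o(|z'-z''|)$ as $z',z''\to z$. This holds if $f$ is $C^1$ near $z$. If $V(\cdot,m)$ is strictly differentiable at $z$, set
\[
g(z,m,a)=\partial_tV(z,m)+\nabla_xV(z,m)\cdot b(z,m,a)+\tilde c(z,m,a).
\]
For every $\epsilon'>0$, all arcs in mode $m$ that stay close enough to $z$ then satisfy
\begin{equation}\label{eq:loc}
\Big|\Reg[s,t]-\int_s^tg(z,m,a_u)\,du\Big|\le\epsilon'(t-s).
\end{equation}
Thus $g\ge0$ is the rate at which regret accumulates.

A \emph{transition} is a triple $e=(z,i,j)$, where $z\in\K$ and $j$ is a successor of $i$. In a ball of transitions, only $(t,x)$ varies.

\begin{defnt}\label{def:reg}
A transition $e=(z,i,j)$ with $0<t<H$ is regular if the following conditions hold.\\
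{\rm(R1)} $V(\cdot,i)$ and $V(\cdot,j)$ are strictly differentiable at $z$, and $\lambda_{ik}(z,a)>0$ for all $a$ and all successors $k$ of $i$.\\
{\rm(R2)} $g(z,i,\cdot)$ has exactly one zero $a^*$, and $\rho_\xi(z,i)>0$ for all $\xi$.\\
{\rm(R3)} Whenever $\rho_\xi(z,j)=0$, each function $\rho_\xi(\cdot,k)$, with $k$ a successor of $i$, is either positive at $z$ or zero near $z$, and every intervention has positive regret at $(\Gamma_\xi(z),\mu_\xi(j))$.
\end{defnt}

For a strategy $S$, let $\nu^S(Z)$ be the expected number of jumps whose transition lies in the set $Z$.

\medskip\noindent\textbf{(H2)} There is a finite measure $\nu^*$, carried by regular transitions, such that $\nu^{S_n}\to\nu^*$ weakly for every sequence of fully informed strategies with $J(S_n)\to V^*$.

\medskip
This assumption concerns the fully observed problem only. It says that the optimal distribution of the jumps is unique, and that they occur away from kinks of $V$, from ties, from the boundaries of the intervention regions, and from states calling for two interventions at once. It is checked for our examples in Section~\ref{sec:ex}.

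\subsection{The local problem}

Fix a regular transition $e=(z,i,j)$ and a measurable control $a:\R\to A$. Time is now counted from the jump, in units of $h$. For a mode $k$ and a date $v$, set
\[
\zeta_{k,v}(u)=\1_{u>v}\int_v^u\frac{(u-w)^{r-1}}{(r-1)!}\big(B(z,k,a_w)-B(z,i,a_w)\big)\,dw .
\]
This is the rescaled effect on the output of a jump from $i$ to $k$ at $v$. Define
\[
I_{k,v}(\theta)=\frac12\int_{-\infty}^\theta|\zeta_{j,0}(u)-\zeta_{k,v}(u)|^2du,\qquad I_k(\theta)=\inf_{v\in\R}I_{k,v}(\theta).
\]
In units of $L$, $I_k$ is the information gathered against a jump to $k$ at an unknown date. Since $\zeta_{i,v}=0$, $I_i$ is the information against the absence of a jump. Under the constant control $a^*$ one has $I_i(\theta)=(\theta/u_1)^{2r+1}$ for $\theta\ge0$, where
\[
u_1=\Big(\frac{2(2r+1)(r!)^2}{|B(z,j,a^*)-B(z,i,a^*)|^2}\Big)^{1/(2r+1)}.
\]

\begin{defnt}\label{def:chi}
If $\rho_\xi(z,j)>0$ for all $\xi$, set $\chi(e)=u_1\,g(z,j,a^*)$. Otherwise set
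\[
\chi(e)=\inf\int_0^\theta g(z,j,a_u)\,du ,
\]
where the infimum is over the triples $(a,\theta,\xi)$, called feasible, such that
\begin{gather*}
a=a^*\text{ on }(-\infty,u_1],\qquad \rho_\xi(z,j)=0,\qquad I_i(\theta)\ge2,\\
I_k(\theta)\ge1\quad\text{for every successor $k$ of $i$ with }\rho_\xi(z,k)>0 .
\end{gather*}
\end{defnt}

The levels $1$ and $2$ can be understood as follows. A given window of length $h$ contains a jump with probability of order $e^{-L}$. A log-likelihood ratio $L$ is therefore needed before a jump is plausible enough to change the control. A wrong intervention has a regret of order one, so it can only be afforded with probability $O(h)$, and this takes a further $L$. Against a rival mode, whose prior weight is comparable, $L$ is enough.

\subsection{Main results}

\begin{theor}\label{th:order}
Under assumption \textbf{(H1)}, one has $0\le V_\delta-V^*=O(h)$.
\end{theor}

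\begin{theor}\label{th:main}
Under assumptions \textbf{(H1-2)}, one has
\[
\lim_{\delta\to0}\frac{V_\delta-V^*}{h}=K,\qquad\text{where}\quad K=\int\chi\,d\nu^* .
\]
For every $K'>K$, the parameters of the strategy of Section~\ref{sec:strat} can be chosen so that its cost is at most $V^*+K'h$ for all small $\delta$.
\end{theor}

Only jumps contribute to $K$. Interventions triggered by the flow cost nothing more at this order, although they too are decided under partial observation. Our strategy intervenes only at observation dates, so under \textbf{(H1-2)} the freedom to intervene between them is worth $o(h)$.

\subsection{Construction of a strategy}\label{sec:strat}

The strategy has the following parameters, calibrated in Section~\ref{sec:upper}:\\
$\bullet$ a tolerance $\epsilon$, an integer $R$ and a block length $\ell=\eta h$;\\
$\bullet$ a finite set $\Phi$ of smooth $\R^p$-valued test functions with compact support in $(-\infty,0)$;\\
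$\bullet$ finitely many disjoint open sets of transitions, called \emph{zones}. Each zone carries a \emph{script}, made of two integers $n_1\le n_2$ and, if $n_1<n_2$, of a control $\bar a$ and an intervention $\bar\xi$.

Here and in Section~\ref{sec:upper} we change $h$ by a factor $1+o(1)$ so that $\ell$ is a multiple of $\delta$. Only $h^{2r+1}\sim\delta\log(1/h)$ is used there. The multiples of $\ell$ are the \emph{grid dates}. They cut time into \emph{blocks}.

\paragraph{Nominal state and plans.}
The controller keeps a nominal state $(\hat z,\hat m)$, initially $(z_0,m_0)$. It follows the flow of mode $\hat m$ under the applied control and undergoes every intervention. At date $0$, and each time it \emph{replans}, the controller selects a plan of regret at most $\delta$ from the nominal state. Finitely many plans suffice by compactness, so the selection can be made measurable. The controller \emph{follows} the plan until $t^*$. It then \emph{waits}, with any fixed control, until one of the rules below applies.

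\paragraph{Statistics.}
For a scalar or $\R^p$-valued test function $\varphi$, set
\[
\widehat B_t(\varphi)=(-1)^r\frac{\delta}{h^{r+1}}\sum_{n}\varphi^{(r)}\Big(\frac{n\delta-t}{h}\Big)\cdot Y_n .
\]
Fix a smooth probability density $\psi$ with compact support in $(-1,0)$, and put $\psi_w(u)=\psi(u/w)/w$. The \emph{label} of the block ending at $t$ is a mode $k$ that minimizes
\[
\Big|\widehat B_t(\psi_\eta)-\int\psi_\eta(u)B(\hat z,k,a_{t+hu})\,du\Big|,
\]
where $\hat z$ is the current nominal position. Let $m^s$ be the mode path equal to $i$ before $s$ and to $j$ after $s$. At date $t$, the data \emph{fit} a jump from $i$ to $j$ at $s$ if
\[
\Big|\widehat B_t(\varphi)-\int\varphi(u)\cdot B(\hat z,m^s_{t+hu},a_{t+hu})\,du\Big|\le\epsilon\qquad\text{for all }\varphi\in\Phi .
\]

\paragraph{Rules.}
At each grid date $t$ outside a confirmation, the controller uses the first of the following rules that applies, if any. A replanning under rule 1 or 2 is called a \emph{reset}.
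\begin{enumerate}
\item \emph{Alarm.} Let $i=\hat m$ and let $j$ be the last label. The rule applies if $(\hat z,i,j)$ lies in a zone and, with $s=t-n_1\ell$,\\
$\bullet$ the current plan has been followed, without waiting, since $s-2R\ell$;\\
$\bullet$ the $2R$ blocks before $s$ have label $i$, and the last $n_1-1$ blocks have label $j$;\\
$\bullet$ the data fit a jump from $i$ to $j$ at $s$.

Recompute the nominal state as if this jump had occurred. If $n_2=n_1$, replan. Otherwise run a \emph{confirmation}: apply the control $\bar a_{(\cdot-s)/h}$ until $s+n_2\ell$. At that date, make intervention $\bar\xi$ if the last label is $j$ and the data still fit the same jump. Replan in either case.
\item \emph{Correction.} If the current plan is at least $R$ blocks old and the last $R$ labels all equal the same $k\ne\hat m$, set $\hat m=k$ and replan.
\item \emph{Scheduled intervention.} Suppose that the plan schedules an intervention at $t^*\le t$, that there was no reset in $(t-R\ell,t]$, and that each block in this interval is labelled with its nominal mode. Then intervene, replan, and examine rule 3 again.
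\end{enumerate}
This strategy is admissible. It needs only a solver for the fully observed problem and linear statistics over a sliding window.

\section{Convergence of the approximation}\label{sec:proofs}

This section proves Theorems~\ref{th:order} and~\ref{th:main}. Assumption \textbf{(H1)} is in force throughout.

\subsection{Regularity of the local problem and of the statistics}

The four lemmas of this subsection are proved in the appendix. Fix $\bar\theta$ such that $d_0(\bar\theta/2)^{r+1/2}\ge3\|\psi^{(r)}\|_2$.

\begin{lemma}\label{lem:cell}
Let $e=(z,i,j)$ be regular.\\
{\rm(a)} For any control, $I_{k,v}(\theta)\ge9/2$ if $k\ne j$ and $\theta\ge\bar\theta$, and also if $k\ne i$, $v\le-\bar\theta$ and $\theta\ge0$. Moreover $\underline u\le u_1\le\bar\theta$, where $\underline u>0$ depends only on the model.\\
{\rm(b)} Dilating $a$, $\theta$ and $v$ in time by a factor $y>0$ multiplies $I_{k,v}(\theta)$ by $y^{2r+1}$ and $\int_0^\theta g(z,j,a_u)du$ by $y$.\\
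{\rm(c)} Let $f$ be continuous on $A$. On intervals of bounded length, $\int|f(a_u)-f(a^*)|du$ tends to $0$, uniformly in the control, as $\int g(z,i,a_u)du\to0$.\\
{\rm(d)} In Definition~\ref{def:chi} one may impose $\theta\le\bar\theta$. The function $\chi$ is bounded and continuous on the set of regular transitions.
\end{lemma}

Let $G_t(\varphi)$ be defined as $\widehat B_t(\varphi)$, with $\varepsilon_n$ in place of $Y_n$. It does not depend on the strategy.

\begin{lemma}\label{lem:stat}
Fix a test function $\varphi$ supported in $(-W,0)$. If $t\ge Wh$ and there is no intervention in $(t-Wh,t)$, then
\[
\widehat B_t(\varphi)=\int\varphi(u)\cdot B(z_{t-},m_{t+hu},a_{t+hu})\,du+G_t(\varphi)+o(1),
\]
uniformly over dates and trajectories. Each coordinate of $G_t(\varphi)$ is a centered Gaussian variable of variance at most $(1+o(1))\|\varphi^{(r)}\|_2^2/L$.
\end{lemma}

\begin{lemma}\label{lem:family}
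For every $\epsilon>0$ there is a finite set $\Phi$ of test functions with $\|\varphi^{(r)}\|_2=1$ such that, for every regular transition, every control, all $k$ and $v$, and all $\theta\in(0,2\bar\theta]$,
\[
\max_{\varphi\in\Phi}\Big|\int\varphi(u-\theta)\cdot(\zeta_{j,0}-\zeta_{k,v})^{(r)}(u)\,du\Big|\ge\min\Big\{3,\sqrt{2I_{k,v}(\theta)}\Big\}-\epsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
Assume \textbf{(H2)}. Let $\epsilon'>0$, and let an open ball be given around each regular transition. There are finitely many disjoint open sets $Z$, each contained in the ball around some regular $e_Z$, such that $\nu^*(\partial Z)=0$, the complement of their union has $\nu^*$-measure at most $\epsilon'$, and $|\sum_Z\chi(e_Z)\nu^*(Z)-K|\le\epsilon'$.
\end{lemma}

\subsection{Regret of the strategy}\label{sec:upper}

\paragraph{Calibration.}
Fix $\epsilon\in(0,1/10)$. Take $\Phi$ from Lemma~\ref{lem:family}, and $W\ge3\bar\theta$ such that all supports lie in $(-W,0)$. Choose $\eta>0$ with
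\begin{equation}\label{eq:eta}
\eta\le\epsilon\min(1,\underline u),\qquad 8\eta\,\|B\|_\infty\max_{\varphi\in\Phi}\|\varphi\|_\infty\le\epsilon .
\end{equation}
The block ending at $t$ is \emph{noisy} if $|G_t(\psi_\eta)|>d_0/4$. By Lemma~\ref{lem:stat}, blocks are noisy independently, with probability at most $h^\omega$ for some $\omega>0$ and all small $\delta$. Choose integers $R_0\ge3/\omega$ and $R\ge\max(R_0+3,W/\eta)$, and set $R_*=(R_0+5)R$. Constants $C$ in this subsection may depend on these choices, but \emph{not on the zones}. All statements hold for $\delta$ small enough.

We attach a script to each regular $e=(z,i,j)$. Choose $y\in[1+5\epsilon,1+6\epsilon]$ such that $n_1=yu_1/\eta$ is an integer. If no intervention has zero regret at $(z,j)$, put $n_2=n_1$ and $\bar a=a^*$. Otherwise take an $\epsilon$-optimal feasible triple $(a,\theta,\bar\xi)$ with $\theta\le\bar\theta$, and put $\bar a_u=a_{u/y}$ and $n_2=\lceil y\theta/\eta\rceil>n_1$. Then $n_1\ge10$, $n_2\eta\le2\bar\theta$ and $n_2\le R-10$. By Lemma~\ref{lem:cell}(b), the control $\bar a$ satisfies
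\begin{equation}\label{eq:script1}
\int_0^{n_2\eta}g(z,j,\bar a_u)\,du\le\chi(e)+C_0\epsilon,\qquad \sqrt{2I_i(n_1\eta)}\ge\sqrt2+5\epsilon .
\end{equation}
If $n_2>n_1$, it also satisfies, for every successor $k$ of $i$ with $\rho_{\bar\xi}(z,k)>0$,
\begin{equation}\label{eq:script2}
\sqrt{2I_i(n_2\eta)}\ge2+5\epsilon,\qquad\sqrt{2I_k(n_2\eta)}\ge\sqrt2+5\epsilon .
\end{equation}

Next we choose a ball around $e$ such that the ball of twice the radius avoids the dates $0$ and $H$, and such that the following properties hold in this doubled ball.\\
(Z1) If $n_2>n_1$, then $\rho_{\bar\xi}(\cdot,k)$ vanishes for each successor $k$ of $i$ with $\rho_{\bar\xi}(z,k)=0$. In all cases, near any state reached by completing the script in mode $j$, the regret of every intervention is bounded away from $0$.\\
(Z2) Suppose that a plan of regret at most $\delta$ is followed in nominal mode $i$ for at most $3R$ blocks. Replace its control by $a^*$ on these blocks, and the position $\hat z$ by $z$. Then each integral $\int\varphi(u)\cdot B(\hat z,m_u,a_{t+hu})du$, with $\varphi\in\Phi$, any date $t$ and any mode path, changes by at most $\epsilon/2$. Also $h^{-1}\int|g(z,j,a_t)-g(z,j,a^*)|dt\le\epsilon$ over these blocks.\\
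(Z3) Inequality \eqref{eq:loc} holds in mode $j$ with $\epsilon'=\epsilon$.

For a small radius, (Z1) follows from (R3) and continuity, and (Z2) follows from \eqref{eq:loc} in mode $i$ and Lemma~\ref{lem:cell}(c). Each zone $Z$ is required to lie in the ball of some regular $e_Z$, and it carries the script of $e_Z$. The family of zones may be empty.

\paragraph{A good event.}
We generate the jumps by thinning a Poisson process of constant rate $\Lambda$, independent of the noise, with $N$ points in $[0,H]$. For $\kappa\in\{1,2\}$, a grid date $t$ is a \emph{$\kappa$-deviation} if $|G_t(\varphi)|>\sqrt{2\kappa}+\epsilon$ for some $\varphi\in\Phi$. By Lemma~\ref{lem:stat} this has probability at most $h^{\kappa+\epsilon}$. Let $\Omega_0$ be the event on which\\
$\bullet$ $N\le L$, there is no $2$-deviation, and there are at most $R\lceil2/\epsilon\rceil$ $1$-deviations;\\
$\bullet$ every stretch of $R_*$ blocks contains at most $R_0$ noisy blocks;\\
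$\bullet$ every such stretch contains at most two Poisson points, at most one if it contains a noisy block, and none if it contains a $1$-deviation.

Deviations at least $R$ blocks apart are independent, so the bound on their number fails with probability $O(h^2)$. There are $O(1/h)$ stretches, and each violates one of its conditions with probability $O(h^3+h^{2+\omega}+h^{2+\epsilon})$. Together with the Poisson tail of $N$, this gives
\[
\P(\Omega_0^c)=o(h).
\]

\begin{lemma}\label{lem:fit}
Consider an alarm in a zone $Z$, with $e_Z=(z,i,j)$ and estimated date $s$. Suppose that the data fit at $t$, which is either the date of the alarm or the end of its confirmation, and that the true and nominal positions are within $\sqrt h$ of each other.\\
{\rm(a)} If the true mode is $i$ on $(s-R\ell,t)$, then $t$ is a $1$-deviation in the first case and a $2$-deviation in the second.\\
{\rm(b)} If $t$ is the end of the confirmation, and the only jump in $(s-R\ell,t)$ goes from $i$ to a mode $k$ with $\rho_{\bar\xi}(z,k)>0$, then $t$ is a $1$-deviation.
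\end{lemma}
\begin{pf}
Let $\kappa$ be the order of the claimed deviation. Compare the integrals of $\varphi\cdot B$ along $m^s$ and along the true mode path. With position $z$ and control $\bar a$, they differ by at least $\sqrt{2\kappa}+4\epsilon$ for some $\varphi\in\Phi$, by \eqref{eq:script1}, \eqref{eq:script2} and Lemma~\ref{lem:family}. With the nominal position and the applied control, they differ by at least $\sqrt{2\kappa}+3\epsilon$, by (Z2). Now $\widehat B_t(\varphi)$ is within $\epsilon$ of the first integral, and within $|G_t(\varphi)|+o(1)$ of the second by Lemma~\ref{lem:stat}.
\end{pf}

A block is \emph{clean} if it is not noisy and contains no jump. It is \emph{due} if the plan in force schedules an intervention no later than its end. It is \emph{critical} if it starts at most $4R\ell$ after date $0$ or after an intervention, or if the plan in force schedules an intervention no later than $4R\ell$ after its start. Whether a block is due or critical is known at its start.

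\begin{lemma}\label{lem:rough}
On $\Omega_0$, clean blocks are labelled with the true mode and $\sup_t|z_t-\hat z_t|\le Ch(1+N)$. The numbers of alarms, of plans, of due blocks, of critical blocks, and of blocks where $\hat m\ne m$ at some time are all at most $C(1+N)$.
\end{lemma}
\begin{pf}
We argue by induction on the grid dates, assuming that $|z_t-\hat z_t|\le\sqrt h$ so far. The values predicted for $\widehat B_t(\psi_\eta)$ by two distinct modes are at least $d_0$ apart, so Lemma~\ref{lem:stat} shows that clean blocks are correctly labelled. Any $R$ consecutive blocks include a clean one.

Each jump lies in the interval $(s-2R\ell,t)$ of at most $3R$ alarms. For any other alarm, the mode is constant on this interval, hence equal to $i$, and $t$ is a $1$-deviation by Lemma~\ref{lem:fit}. There are therefore at most $C(1+N)$ alarms.

Cut time at the jumps, the alarms, the ends of confirmations and the interventions. This gives at most $C(1+N)$ intervals. A confirmation lasts fewer than $R$ blocks. Consider any other interval. The true mode is constant on it. After its first $R$ full blocks, a correction can only set $\hat m$ to the true mode. Any $(R_0+1)R$ consecutive blocks of the interval include $R$ consecutive clean ones. Hence, after $(R_0+2)R$ full blocks, $\hat m=m$ and there is no further reset. From then on, at most $(R_0+1)R$ due blocks can elapse before rule 3 ends the interval.

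Each interval thus contributes at most $C$ plans, due blocks, and blocks with $\hat m\ne m$. Date $0$, each plan and each intervention account for at most $4R+1$ further critical blocks.

Finally, the true and nominal positions are driven by the same controls and interventions, and $\Gamma_\xi$ does not involve the mode. Their mode paths differ on at most $C(1+N)$ blocks, including those recomputed at alarms. Gronwall's lemma gives $|z_t-\hat z_t|\le Ch(1+N)$ up to the next grid date. As $N\le L$, this closes the induction.
\end{pf}

Since $\P(\Omega_0^c)=o(h)$ and there are $O(1/h)$ blocks, the expected number of critical blocks is bounded. We call \emph{fault} a scheduled intervention made while $\hat m\ne m$, or a scripted intervention with positive regret. Let $D$ be the number of due blocks plus the number of alarms.

\begin{lemma}\label{lem:fault}
The probability of a fault is at most $\Lambda\ell\,\E[D]+o(h)$.
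\end{lemma}
\begin{pf}
The block just before an intervention is due, or is the last block of a confirmation. Both properties are known at the start of the block. The probability that some block of either kind contains a jump is therefore at most $\Lambda\ell\,\E[D]$.

It remains to consider, on $\Omega_0$, a fault at a date $t$ whose last block contains no jump. That block is wrongly labelled, hence noisy. For a scripted intervention this uses (Z1), which shows that the true mode is not $j$.

Suppose first that the intervention is scheduled. There was no reset in the last $R$ blocks, so they are all critical. The true and nominal modes agreed on a clean block among them, or at date $0$ if $t<R\ell$. Interventions preserve this agreement, so one of these blocks contains a jump. Given the past, a critical block contains a Poisson point and is followed within $R$ blocks by a noisy one with probability at most $\Lambda\ell Rh^\omega$. Summing over the critical blocks gives $o(h)$.

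Suppose now that the intervention is scripted. Because a block is noisy, $(s-2R\ell,t)$ contains at most one jump. If there is none in $(s-R\ell,t)$, the labels force the mode to be $i$ there, and $t$ is a $2$-deviation by Lemma~\ref{lem:fit}(a). If there is one, the labels of the first $R$ blocks show that it starts from $i$. By (Z1) it leads to a mode $k$ with $\rho_{\bar\xi}(z,k)>0$. Then $t$ is a $1$-deviation by Lemma~\ref{lem:fit}(b), in the same stretch as a Poisson point. Both cases are excluded on $\Omega_0$.
\end{pf}

Let $\Reg'$ be the total regret without the faults, plus $C_0\Lambda\ell D$, where $C_0$ bounds the total regret of $Q$ interventions. It is bounded, and Lemma~\ref{lem:fault} gives
\begin{equation}\label{eq:R'}
\E[\Reg]\le\E[\Reg'\1_{\Omega_0}]+o(h).
\end{equation}
Cut the arcs whenever the controller starts or stops following a plan. By Proposition~\ref{prop:dp} and comparison with the nominal trajectory,\\
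(i) an arc on which a plan is followed with $\hat m=m$ has regret at most $\delta+C_0\sup|z_t-\hat z_t|$, where the supremum is over the arc;\\
(ii) any other arc has regret at most $C_0$ times its length;\\
(iii) a scheduled intervention at $t$ that is not a fault has regret at most $\delta+C_0(|z_t-\hat z_t|+t-t^*)$.

With Lemma~\ref{lem:rough} we obtain
\begin{equation}\label{eq:rough}
\Reg'\le Ch(1+N)^2\text{ on }\Omega_0,\qquad\text{and therefore}\qquad \E[\Reg]\le Ch .
\end{equation}

\paragraph{Typical trajectories.}
Let $\Omega_1$ be the part of $\Omega_0$ on which\\
$\bullet$ there is no $1$-deviation and every critical block is clean;\\
$\bullet$ within $R_*$ blocks of a Poisson point there is no other Poisson point, no noisy block, and no grid date with $\max_{\varphi\in\Phi}|G_t(\varphi)|>\epsilon/4$;\\
$\bullet$ the transition of every jump lies in a zone, at distance more than $h^{1/3}$ from its complement.

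The first two conditions hold with probability tending to $1$. This follows from the bound on the expected number of critical blocks and from the independence of the noise and the Poisson process.

\begin{lemma}\label{lem:typ}
On $\Omega_1$ one has $\Reg'\le h\sum\chi(e_Z)+C_0\epsilon h(1+N)^2$, where the sum is over the jumps and $Z$ is the zone of the jump.
\end{lemma}
\begin{pf}
We show by induction that every plan starts with $\hat m=m$, and we describe how it ends. As long as there is no jump, no correction occurs, since some label among $R$ is right. No alarm occurs either, by Lemma~\ref{lem:fit}(a).

Suppose that a jump from $i$ to $j$ occurs at $T$ while the plan is in force. Its block is not critical, and any earlier jump is more than $R_*$ blocks away. So the plan is at least $3R$ blocks old and schedules nothing for the next $3R$ blocks. All labels near $T$ are right, except perhaps that of the block of $T$. No correction can therefore occur in the next $n_1$ blocks, and any alarm has the right $j$, the zone of the jump, and $|s-T|\le2\ell$.

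For such an $s$, the data fit both at $s+n_1\ell$ and at $s+n_2\ell$. Indeed the error on the date contributes at most $\epsilon/2$ by \eqref{eq:eta}, and the noise at most $\epsilon/4$. The conditions on the labels hold when $s$ is the start of the block of $T$. An alarm is thus raised, its script is completed, and the next plan starts with $\hat m=m$. By (Z2), (Z3) and \eqref{eq:script1}, the regret from $T$ to the end of the script is at most $h(\chi(e_Z)+C_0\epsilon)$.

Suppose instead that the plan reaches its date $t^*$ without a jump, and let $t$ be the first grid date with $t\ge t^*$. By (Z1), a plan chosen at the end of a script schedules nothing for $2R$ blocks, so there was no reset in $(t-R\ell,t]$. The blocks of this interval are critical, hence clean, and $\hat m=m$ on them. Rule 3 applies at $t$, unless the horizon comes first, and the next plan starts with $\hat m=m$.

There are therefore at most $N+Q+1$ plans, each wait lasts at most $\ell$, and $D\le N+Q+1$. After recomputation, the nominal mode path is wrong for a time at most $2\ell$ per jump. Hence $|z_t-\hat z_t|\le C_0N\ell$, except between a jump and its alarm. The result follows from (i)--(iii), since $\delta\le\ell\le\epsilon h$.
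\end{pf}

\subsection{Regret of an arbitrary strategy}

We now show that the constraints of the local problem apply to every strategy with regret $O(h)$.

\begin{propo}\label{prop:lower}
Consider admissible strategies $S_\delta$ with $\E[\Reg]=O(h)$. Let $e=(z,i,j)$ be regular and $\epsilon\in(0,1/10)$. There is a ball around $e$ with the following property. Apart from jumps whose expected number tends to $0$, every jump with transition in this ball is followed by an arc of regret at least $h((1-5\epsilon)\chi(e)-2\epsilon)$.
\end{propo}
\begin{pf}
By Lemma~\ref{lem:cell}(c), choose $\epsilon_1>0$ as follows. Suppose that $\int g(z,i,a_u)du\le\epsilon_1$ on a subinterval of $[-\bar\theta,\bar\theta+1]$, and replace $a$ by $a^*$ there. Then integrals of $g(z,j,a_u)$, and each $I_{k,v}(u)$ with $v\ge-\bar\theta$ and $u\le\bar\theta+1$, change by at most $\epsilon$. The radius $\varrho$ of the ball is taken small in terms of $e$, $\epsilon$ and $\epsilon_1$. In this proof, constants may depend on all these quantities.

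\medskip\noindent\emph{Step 1. Windows and scenarios.}
For $s\in h\mathbb N$, consider the window $(s',s+(\bar\theta+1)h]$, where $s'=s-\bar\theta h$. Each date lies in a bounded number of windows. Let $O$ be the event that, just after $s'$, the mode is $i$ and the position is within $2\varrho$ of $z$. Let $\tau$ be the date of the first intervention in the window, or the end of the window if there is none.

The expected number of jumps within $(2\bar\theta+1)h$ of another jump, or at most that long after an intervention, is $O(h)$. We discard them. Any remaining jump in the ball, at a date $T\in(s,s+h]$, is alone in its window and occurs on $O$.

Let $\P^\emptyset$ be the law obtained by suppressing all jumps in the window. Let $\P^{T,k}$ be the law obtained by forcing a single jump there, at date $T$ and to mode $k$. Under $\P$, the probability of an event together with no jump in the window is at least half its $\P^\emptyset$-probability. The part of $\P$ with a single jump in the window, to mode $k$, has a bounded density with respect to $dT\,d\P^{T,k}$. This density is the intensity of that jump times a survival factor. By (R1), it is bounded away from $0$ on $O\cap\{T<\tau\}$ when $k$ is a successor of $i$.

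\medskip\noindent\emph{Step 2. Costly events are rare.}
Let $\tau_1$ be the first date $t\le\tau$ at which $\int_{s'}^tg(z,i,a_u)du=\epsilon_1h$, or $\tau$ if there is none. Define the following subsets of $O$:\\
$\bullet$ $E_1$, on which this level is reached;\\
$\bullet$ $E_2$, on which an intervention is made at $\tau$;\\
$\bullet$ $E_{3,k}$, for a successor $k$ of $i$, on which the first intervention $\xi$ made at $\tau$ has $\rho_\xi(z,k)>0$.

Without a jump, $E_1$ entails a regret at least $\epsilon_1h/2$ in the window by \eqref{eq:loc}, and $E_2$ entails a regret bounded away from $0$ by (R2). So does $E_{3,k}$ after a single jump to $k$ before $\tau$. Since $\E[\Reg]=O(h)$, Step 1 yields
\begin{equation}\label{eq:rare}
\sum_s\P^\emptyset(E_1)=O(1),\quad \sum_s\P^\emptyset(E_2)=O(h),\quad \sum_s\int\P^{T',k}(E_{3,k},\,T'<\tau)\,dT'=O(h),
\end{equation}
where $T'$ ranges over the window.

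\medskip\noindent\emph{Step 3. Change of measure.}
Fix $T\in(s,s+h]$ and write $\tilde t=(t-T)/h$ for any date $t$. Compute $\zeta_{k,v}$ and $I_{k,v}$ with the applied control in this time scale. Compare $\P^{T,j}$ with $\P^{T',k}$, where $T'=T+hv$ and where $\P^{T',i}$ stands for $\P^\emptyset$.

Given the history up to $s'$ and the observations, both scenarios start from the same position and use the same control. On $O$ and until $\tau$, assumption \textbf{(H1)} shows that their outputs differ by
\[
h^r\big(\zeta_{j,0}(\tilde t)-\zeta_{k,v}(\tilde t)+O(\varrho+h)\big).
\]
Let $\tau'$ be $\tau_1$ or $\tau$. Under $\P^{T,j}$, the log-likelihood ratio of the observations up to $\tau'$ is half the sum of the squares of these differences, plus a stopped martingale. Since $h^{2r+1}=\delta L$, the first term is at most $(I_{k,v}(\tilde\tau')+\epsilon)L$ for small $\varrho$, and the second has variance $O(L)$. By Chebyshev's inequality, the martingale exceeds $\epsilon L$ with probability $O(1/L)$. Hence
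\begin{equation}\label{eq:com}
\P^{T,j}\big(E,\ I_{k,v}(\tilde\tau')\le\kappa-3\epsilon\big)\le h^{\epsilon-\kappa}\,\P^{T',k}(E)+O(1/L)
\end{equation}
for $\kappa\in\{1,2\}$ and every $E\subset O$ determined by the history up to $s'$ and the observations up to $\tau'$.

Call a family of events \emph{negligible} if $\sum_s\int_s^{s+h}\P^{T,j}(\cdot)\,dT\to0$. By Step 1, the jumps at which such an event occurs can be discarded. The following events are negligible.\\
$\bullet$ $E_1\cap\{I_i(\tilde\tau_1)\le1-3\epsilon\}$. By \eqref{eq:rare} and \eqref{eq:com}, the sum is $O(h\cdot h^{\epsilon-1}+1/L)$.\\
$\bullet$ $E_2\cap\{I_i(\tilde\tau)\le2-3\epsilon\}$. The sum is $O(h\cdot h^{\epsilon-2}\cdot h+1/L)$. This event includes the case $\tau\le T$.\\
$\bullet$ $E_{3,k}\cap\{\tau>T,\ I_k(\tilde\tau)<1-4\epsilon\}$. Here the date of the rival jump is random, so we average over it. By Lemma~\ref{lem:cell}(a), one has $I_{k,v}(\tilde\tau)<1-4\epsilon$ for some $v\in[-\bar\theta,\tilde\tau]$. As $I_{k,v}$ is uniformly Lipschitz in $v$ on this range, the indicator of the event is at most
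\[
\frac Ch\int\1\big\{E_{3,k},\ T'<\tau,\ I_{k,(T'-T)/h}(\tilde\tau)\le1-3\epsilon\big\}\,dT' .
\]
By \eqref{eq:rare} and \eqref{eq:com}, the sum is $O(h^{\epsilon-1}\cdot h+1/L)$.

\medskip\noindent\emph{Step 4. Comparison with the local problem.}
Consider a jump that has not been discarded, and put $\theta=\min(\tilde\tau,\bar\theta)$. One has $I_i(\tilde\tau_1)>1-3\epsilon$. This follows from Step 3 on $E_1\cup E_2$, and from Lemma~\ref{lem:cell}(a) otherwise. Replace the control by $a^*$ on $(-\infty,\tilde\tau_1]$ and call the result $a'$. By the choice of $\epsilon_1$, $(\tilde\tau_1/u_1)^{2r+1}\ge1-4\epsilon$. So both $\tilde\tau_1$ and $\theta$ are at least $(1-4\epsilon)u_1$. We claim that
\begin{equation}\label{eq:claim}
\int_0^\theta g(z,j,a'_u)\,du\ge(1-5\epsilon)\chi(e).
\end{equation}
If no intervention has zero regret at $(z,j)$, this is immediate. Otherwise there are two cases.

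If $\theta<\bar\theta$, an intervention $\xi$ is made at $\tau$. Since $I_j=0$, Step 3 with $k=j$ gives $\rho_\xi(z,j)=0$. Step 3 also shows that $a'$ satisfies the information constraints of Definition~\ref{def:chi} up to a factor $1-5\epsilon$. If $\theta=\bar\theta$, these constraints hold for any $\xi$ of zero regret, by Lemma~\ref{lem:cell}(a). In both cases, dilating $(a',\theta)$ by $1/(1-5\epsilon)$ gives a feasible triple, and \eqref{eq:claim} follows from Lemma~\ref{lem:cell}(b).

Returning from $a'$ to the applied control changes the integral by at most $\epsilon$. For small $\varrho$, inequality \eqref{eq:loc} loses at most another $\epsilon h$ in the regret of the arc $(T,T+\theta h)$.
\end{pf}

\subsection{Proof of the main theorems}

\begin{pf}[Proof of Theorem~\ref{th:order}]
Use the strategy of Section~\ref{sec:strat} without any zone, and apply Proposition~\ref{prop:dp} and \eqref{eq:rough}.
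\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
Fix $\epsilon$ and calibrate as in Section~\ref{sec:upper}. Then fix $\epsilon'$ and take the zones from Lemma~\ref{lem:cover}. By \eqref{eq:rough}, the costs of the resulting strategies $S_\delta$ tend to $V^*$, so $\nu^{S_\delta}\to\nu^*$ by \textbf{(H2)}. Hence $\nu^{S_\delta}(Z)\to\nu^*(Z)$ for each zone, and $\limsup\P(\Omega_1^c)\le\epsilon'$. Combining \eqref{eq:R'}, \eqref{eq:rough}, Lemma~\ref{lem:typ} and the Cauchy--Schwarz inequality, we get
\[
\limsup\frac{J(S_\delta)-V^*}h\le K+\epsilon'+C_0\epsilon+C\sqrt{\epsilon'} .
\]
As $C$ does not depend on the zones, the right-hand side is less than $K'$ if $\epsilon$ and then $\epsilon'$ are small enough.

Conversely, take admissible strategies with $J(S_\delta)\le V_\delta+h^2$. By Theorem~\ref{th:order} they have $\E[\Reg]=O(h)$, and $\nu^{S_\delta}\to\nu^*$ by \textbf{(H2)}. Apply Lemma~\ref{lem:cover} to the balls of Proposition~\ref{prop:lower}. Arcs that follow distinct jumps are disjoint and all regrets are nonnegative, so
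\[
\liminf\frac{V_\delta-V^*}{h}\ge\sum_Z\big((1-5\epsilon)\chi(e_Z)-2\epsilon\big)\nu^*(Z)\ge K-\epsilon'-C_0\epsilon .
\]
Letting $\epsilon$ and $\epsilon'$ tend to $0$ ends the proof.
\end{pf}

\section{Study of the examples}\label{sec:ex}

\subsection{Example \ref{ex1}}

Assumption \textbf{(H1)} holds with $r=1$, because $x$ stays in a compact subset of $(0,\infty)$. A fully informed controller pays nothing. Hence $V=0$, $\rho_\xi=c_\xi$ and, before the last alarm, $g=\beta\1_{m\neq0}$. Every transition with $0<t<H$ is regular. Along a minimizing sequence, the probability of a false alarm and the expected total delay tend to $0$. With probability tending to $1$, the jumps are then the first $\min(N_H,Q)$ points of a Poisson process of intensity $\lambda(t)$ having $N_H$ points in $[0,H]$, and they occur at $x=1$. This proves \textbf{(H2)}.

Here $I_0(\theta)=v_j^2\theta^3/(6\sigma^2)$ and $I_k(\theta)=\phi(v_k/v_j)I_0(\theta)$, where
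\[
\phi(y)=3\inf_{w\ge0}\int_0^\infty\big((1-u)^+-y(w-u)^+\big)^2du .
\]
Three times the integral equals $1+y(y+1)w^3-3yw^2$ for $w\le1$, and $1+y+y^2w^3-3yw$ for $w\ge1$. Minimizing gives
\[
\phi(y)=1\ \ (y\le0),\qquad\phi(y)=(1-\sqrt y)^2\ \ (0<y<1),\qquad\phi(y)=\Big(\frac{y-1}{y+1}\Big)^2\ \ (y>1).
\]
Theorem~\ref{th:main} therefore reads
\[
V_\delta\sim\beta\,\E[\min(N_H,Q)]\sum_{j\ne0}\pi_j\Big(\frac{2\kappa_j\sigma^2\,\delta\log(1/\delta)}{v_j^2}\Big)^{1/3},\qquad
\kappa_j=\max\Big\{2,\ \max_{k\ne j}\frac1{\phi(v_k/v_j)}\Big\}.
\]
For $Q=1$, the discrete-time delay cost of \cite{CdS18} differs from ours by $O(\delta)$, and our strategy stops at observation dates. The formula thus also holds for the value considered there, with Gaussian noise. Its leading term does not depend on $\alpha$ or on the $\gamma_{m\xi}$. For the rates $0.1$, $0.5$ and $1$ used in \cite{CdS18}, the $\kappa_j$ are $9/4$, $9$ and $6+4\sqrt2$. In all three modes, the delay is set by identification rather than by detection.

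\subsection{Example \ref{ex2}}

The assumptions are checked in the same way. Again $V=0$, so the probe $a=w$ is strictly suboptimal before the alarm in both modes. One has $a^*=1$ and $u_1=6^{1/3}$. Without probing, the local problem stops at $\theta_0=12^{1/3}$ and costs $\beta\theta_0$.

Now probe on $[u_1,u_1+y]$ for a small $y$. To first order, $I_0(\theta_0)$ increases by $(w-1)y(\theta_0^2-u_1^2)/2$, whereas $I_0'(\theta_0)=\theta_0^2/2$. The cost changes by
\[
\big(\beta'-\beta(w-1)(1-2^{-2/3})\big)y+o(y).
\]
Hence $\chi<\beta\theta_0$ as soon as $\beta'<\beta(w-1)(1-2^{-2/3})$. Apply Theorem~\ref{th:main} with $A=\{1,w\}$ and with $A=\{1\}$. Under this condition, strategies that never probe are suboptimal at leading order. This covers every certainty equivalent control, whatever estimator and stopping rule it uses. On the other hand $\chi\ge\beta u_1$, so no fixed probe, however strong or cheap, gains more than a factor $2^{1/3}$.

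\subsection{Example \ref{ex3}}

Here \textbf{(H2)} always holds. The mode process is not controlled. The cost is jointly convex in the initial point and the control process, and quadratic in the initial point with a bounded Hessian. So $V(t,\cdot,m)$ is convex and uniformly semiconcave. It follows that $\nabla_xV$ exists and is continuous in $(t,x)$.

By Proposition~\ref{prop:dp}, $\min_ag=0$ wherever $V$ is differentiable. Thus $\partial_tV$ agrees almost everywhere with a continuous function, and $V$ is $C^1$ for $0<t<H$. As $g$ is strictly convex in $a$, every transition with $0<t<H$ is regular. Finally, $J$ is strongly convex in the control process. Minimizing sequences therefore converge in $L^2$ to the optimal control, and their measures $\nu^{S_n}$ converge.

Under \textbf{(H1)}, the loss is then $h\,\E\sum u_1\,g(z,j,a^*)+o(h)$, where the sum is over the jumps of the fully observed optimal process. Take for instance a mass obeying $\ddot y=a+f_m$, with distinct forces $f_m$, of which only the location $y$ is measured. Then \textbf{(H1)} holds with $r=2$, and
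\[
V_\delta-V^*=\big(8\,\delta\log(1/\delta)\big)^{1/5}\Big(\E\sum_{\text{jumps}}\frac{g(z,j,a^*)}{|f_j-f_i|^{2/5}}+o(1)\Big).
\]

\section{Conclusion}\label{sec:ccl}

Under \textbf{(H1-2)} and with frequent Gaussian observations, the control of a PDMP with hidden mode changes reduces at leading order to the fully observed problem and to one deterministic problem per jump. No discretization of the filter is needed to approach the optimal loss.

The result is asymptotic, and we give no rate for its remainder. It does not settle the performance of the quantized strategy of \cite{CdS18} at a fixed step. We have not treated non-Gaussian noise, boundary jumps, or jumps of the Euclidean variable. Assumption \textbf{(H1)} also excludes modes that cannot be told apart at some positions or under some controls. In that case the controller may have to probe before any jump is suspected, and the order of the loss remains to be found.

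\appendix
\section{Proofs}

\begin{pf}[Proof of Proposition~\ref{prop:dp}]
Take a strategy from $(t,x)$, seen as a function of the jump history, and use it from $(t',x')$ after a shift in time. Truncate it at $H$, or extend it without interventions. Put $\Delta=|t-t'|+|x-x'|$. For a given shifted jump history the two trajectories stay within $O(\Delta)$ of each other, by Gronwall's lemma. The intensities then differ by $O(\Delta)$, so the histories can be coupled to agree with probability $1-O(\Delta)$. Costs are locally bounded and Lipschitz, and the interventions dropped by truncation have nonnegative costs. Hence $V$ is locally Lipschitz. This also gives the upper bounds on $\rho_\xi$ and $\Reg[s,t]$.

Intervening and then acting almost optimally shows that $\rho_\xi\ge0$. Following an arc until $t$ or the first jump, and then acting almost optimally, gives after an integration by parts
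\[
\int_s^t\exp\Big(-\int_s^u\sum_k\lambda_{mk}(z_w,a_w)\,dw\Big)\,d\Reg[s,u]\ge0 .
\]
This holds for all $s<t$ on the arc, so the Lipschitz function $\Reg[s,\cdot]$ is nondecreasing.

One has $V=0$ at date $H$. Sum the increments of $V$ along a trajectory. The increments at the jumps have compensator $\int(\tilde c-c)\,dt$, which gives $J(S)=V^*+\E[\Reg]$. The same identity holds from any initial state. Finally, take an $\epsilon$-optimal non-randomized strategy. With probability bounded away from $0$ there is no jump, and the strategy then follows a plan up to its first intervention. This plan has regret $O(\epsilon)$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:cell}]
Suppose that $\zeta^{(r)}(u)=B(z,k',a_u)-B(z,k'',a_u)$ on an interval of length $\bar\theta/2$, with $k'\ne k''$. Let $\bar\psi$ be the translate of $\psi_{\bar\theta/2}$ to this interval. By \textbf{(H1)} and the choice of $\bar\theta$,
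\begin{equation}\label{eq:coer}
3\|\bar\psi^{(r)}\|_2\le d_0\le\Big|\int\bar\psi\,\zeta^{(r)}\Big|=\Big|\int\bar\psi^{(r)}\zeta\Big| .
\end{equation}
So $\zeta$ has $L^2$ norm at least $3$ on the interval. For $\zeta=\zeta_{j,0}-\zeta_{k,v}$, such an interval exists in $(0,\bar\theta)$ in the first case of (a), and in $(-\bar\theta,0)$ in the second. Taking $k=i$ gives $u_1\le\bar\theta$. The lower bound on $u_1$ holds because $B$ is bounded.

Statement (b) is a change of variable. For (c), the set $A$ is compact and $a^*$ is the only zero of $g(z,i,\cdot)$. So for each $\epsilon'>0$ there is $C$ with $|f(a)-f(a^*)|\le\epsilon'+Cg(z,i,a)$ on $A$.

By (a) and $g\ge0$, one may impose $\theta\le\bar\theta$, and $\chi\le C_0$. Let $e_n\to e$, all regular. Strict differentiability at $e$ implies that the gradients of $V$ converge. So the functions $g$ and $B$ converge uniformly on $A$, and $a^*$ and $u_1$ converge. By (R3), the interventions of zero regret in mode $j$ and their sets of constraints are the same for $e_n$ and $e$ when $n$ is large. If there is no such intervention, $\chi(e_n)\to\chi(e)$ follows.

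Otherwise fix $y>1$. Take a feasible triple with $\theta\le\bar\theta$ for either problem, dilate it by $y$, and replace its initial constant control by that of the other problem. By (a) and (b), the result is feasible for the other problem when $n$ is large, uniformly in the triple. Its cost is multiplied by $y$, up to an error tending to $0$. Letting $y\to1$ proves (d).
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:stat}]
The output is bounded and Lipschitz on the window. Hence $\widehat B_t(\varphi)-G_t(\varphi)$ is a Riemann sum of mesh $\delta/h$ for $(-1)^rh^{-r}\int\varphi^{(r)}(u)\cdot F(z_{t+hu})du$, with error $O(\delta/h^{r+1})=o(1)$. Integrate by parts $r$ times, and replace $z_{t+hu}$ by $z_{t-}$ at a cost $O(h)$. The variance is at most $(1+o(1))\delta h^{-2r-1}\|\varphi^{(r)}\|_2^2$, again by a Riemann sum.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:family}]
Put $\zeta(u)=(\zeta_{j,0}-\zeta_{k,v})(\theta+u)$ for $u<0$. Suppose first that $k=i$ or $v\ge\theta-3\bar\theta$. The corresponding functions $\zeta$ vanish before $-3\bar\theta$ and are uniformly Lipschitz, so they form a relatively compact subset of $L^2(-\infty,0)$. The $r$-th derivatives of test functions are dense in this space, because a function orthogonal to all of them is a square integrable polynomial. Since $|\int\varphi\cdot\zeta^{(r)}|=|\int\varphi^{(r)}\cdot\zeta|$ and $\|\zeta\|_2^2=2I_{k,v}(\theta)$, finitely many normalized test functions give the bound.

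Otherwise $\zeta^{(r)}(u)=B(z,i,a_{\theta+u})-B(z,k,a_{\theta+u})$ on $(-3\bar\theta,-2\bar\theta)$. Take $\bar\psi$ as in \eqref{eq:coer}, supported in this interval. Add to $\Phi$ the products of $\bar\psi/\|\bar\psi^{(r)}\|_2$ by the vectors of an $\epsilon/3$-net of the unit sphere of $\R^p$. By \eqref{eq:coer}, one of them gives at least $3-\epsilon$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:cover}]
Shrink each ball so that its boundary is $\nu^*$-null and $\chi$ varies by at most $\epsilon''$ on its regular points. Countably many of these balls cover the regular transitions, so finitely many cover all the mass of $\nu^*$ but $\epsilon''$. Remove from each of them the closures of the preceding ones. Since $\chi$ is bounded, the resulting sets have the required properties when $\epsilon''$ is small.
\end{pf}

\end{document}
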